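# Maximum likelihood inference in the Gaussian and Student's *t* mixture vector autoregressive model without high-level conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator of the Gaussian and Student's $t$ mixture vector autoregressive model is known to be asymptotically normal under three unverified conditions. We determine exactly when they hold. Suppose that the model is stationary, correctly specified and identified, and that the true value is interior to a compact parameter space. The estimator is then root-$T$ asymptotically normal if and only if no two Student's $t$ regimes share their intercepts, autoregression matrices and matrices $(\nu-2)\Omega$ while their degrees of freedom differ by two. We also derive its limiting distribution at the exceptional values, where the likelihood ratio statistic retains its chi-squared limit, and we extend the theory to infinite degrees of freedom. Finally, two results hold uniformly over any compact parameter set with finite degrees of freedom, identified or not. The stationary density is estimated at the root-$T$ rate, and the score statistic is asymptotically chi-squared.

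## 1 Introduction

Mixture vector autoregressions describe series that move between a few linear regimes. In the model of Kalliovirta, Meitz and Saikkonen (2016), who also develop its maximum likelihood (ML) theory, the regimes are Gaussian. The probability of a regime is proportional to the weighted stationary density that it assigns to the last $p$ observations. Meitz, Preve and Saikkonen (2023) and Virolainen (2022) brought Student's $t$ regimes into the univariate model. Virolainen (2021) introduced the multivariate version, the Gaussian and Student's $t$ mixture vector autoregressive (G-StMVAR) model.

With Student's $t$ regimes, the estimation theory is incomplete. The last three papers prove consistency. To obtain asymptotic normality, they assume a central limit theorem for the score with a positive definite information matrix, the information equality, and a moment bound for the Hessian. To our knowledge, these conditions have not since been verified. The theorems also exclude infinite degrees of freedom and redundant regimes, both of which arise in model building.

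This paper improves Theorem 2 of Virolainen (2021) in three ways. First, under its assumptions on the parameter space alone, we find the limiting distribution of the ML estimator at every parameter value. The only high-level condition that can fail is positive definiteness. It fails on an explicit set, where the estimator converges more slowly but likelihood ratio tests on the autoregressive parameters remain valid. Second, we allow infinite degrees of freedom and obtain a test of whether a regime is Gaussian. Third, for finite degrees of freedom, we give a convergence rate and confidence sets that are valid uniformly on compact sets, without identification.

The singularity that we find is the counterpart of one that Ho and Nguyen (2016) found in gamma mixtures with equal rates and shapes differing by one. Ho and Nguyen (2019) develop a general theory of rates at singular points of mixtures. Rotnitzky, Cox, Bottai and Robins (2000) derive limiting distributions when the information matrix has a one-dimensional null space. These papers concern independent observations. Here the observations are dependent, the likelihood is conditional, and the null space may have any dimension.

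Our treatment of the boundary follows Chernoff (1954) and Self and Liang (1987), and uses the reciprocal degrees of freedom as in Fiorentini, Sentana and Calzolari (2003). The use of the score statistic near singular points is taken from Bottai (2003), Andrews and Mikusheva (2015), and Ekvall and Bottai (2022). To prove its uniform validity here, we use normalized density differences (as in Liu and Shao, 2003) and the finite generation of analytic ideals (as in Watanabe, 2009).

Section 2 recalls the model, and Section 3 characterizes asymptotic normality. Section 4 gives the general limiting distribution, Section 5 treats Gaussian regimes as boundary points, and Section 6 contains the uniform results. Section 7 concludes. Appendices A and B collect lemmas, and Appendix C proves the theorems.

As for notation, vectors are columns, $|\cdot|$ is the Euclidean norm, and $|x|_V^2=x'Vx$. We write $n_k(\cdot;\mu,\Sigma)$ and $t_k(\cdot;\mu,\Sigma,\nu)$ for the $k$-dimensional Gaussian and Student's $t$ densities with mean $\mu$ and covariance matrix $\Sigma$. The constant $C$ may change from line to line.

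## 2 The Gaussian and Student's *t* Mixture Vector Autoregressive Model

Let $y_t\in\mathbb R^d$, $\boldsymbol y_t=(y_t,\dots,y_{t-p+1})$, and $z_t=(y_t,\boldsymbol y_{t-1})\in\mathbb R^k$, where $p\ge1$ and $k=d(p+1)$. There are $M$ regimes. The first $M_1$ are Gaussian, and the remaining $M_2$ are of Student's $t$ type.

Regime $m$ has a weight $\alpha_m$ and parameters $\vartheta_m=(\phi_m,\operatorname{vec}A_m,\operatorname{vech}\Omega_m)$, where $A_m=[A_{m,1}:\dots:A_{m,p}]$. If $m>M_1$, it also has degrees of freedom $\nu_m$. The vector $\theta\in\mathbb R^{d_\theta}$ collects these parameters, omitting $\alpha_M=1-\sum_{m<M}\alpha_m$. We call $\theta$ *admissible* if, for all $m$, $\alpha_m>0$, $\Omega_m$ is positive definite, $2<\nu_m<\infty$, and $\det(I_d-\sum_iA_{m,i}u^i)\ne0$ for $|u|\le1$.

Let $\boldsymbol 1_{p+1}\otimes\mu_m$ and $\Sigma_m$ be the mean and covariance matrix of $p+1$ consecutive observations of the stationary Gaussian VAR with parameters $\vartheta_m$. They are rational functions of $\vartheta_m$, and $\Sigma_m$ is linear in $\Omega_m$. Conversely, partitioning $\Sigma_m$ after its first $d$ rows and columns gives

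$$A_m=\Sigma_{12}\Sigma_{22}^{-1},\qquad \Omega_m=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21},\qquad \phi_m=\Big(I_d-\sum_iA_{m,i}\Big)\mu_m. \tag{2.1}$$

Put $f_m=n_k(\cdot;\boldsymbol 1_{p+1}\otimes\mu_m,\Sigma_m)$ for $m\le M_1$ and $f_m=t_k(\cdot;\boldsymbol 1_{p+1}\otimes\mu_m,\Sigma_m,\nu_m)$ for $m>M_1$. Let
$$f(z;\theta)=\sum_{m=1}^M\alpha_mf_m(z).$$

For an integrable function $G$ on $\mathbb R^k$, let $G^-$ be its integral over the first $d$ coordinates. We call $G$ *balanced* if integrating over the last $d$ coordinates gives the same function almost everywhere. Each $f_m$ is balanced because $\Sigma_m$ is block Toeplitz.

In the G-StMVAR model, the conditional density of $y_t$ given its past is $f(z_t;\theta)/f^-(\boldsymbol y_{t-1};\theta)$. By Theorem 1 of Virolainen (2021), for every admissible $\theta$ the Markov chain $\boldsymbol y_t$ is ergodic with stationary density $f^-(\cdot;\theta)$. We always take the process to be stationary and denote its law by $P_\theta$. Thus $z_t$ has density $f(\cdot;\theta)$.

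When the data follow $P_\theta$ and $G$ is balanced, we write

$$a_t[G]=\frac{G(z_t)}{f(z_t;\theta)},\qquad a_t^-[G]=\frac{G^-(\boldsymbol y_{t-1})}{f^-(\boldsymbol y_{t-1};\theta)},\qquad \sigma_t[G]=a_t[G]-a_t^-[G]. \tag{2.2}$$

## 3 Estimation

Let $l_t(\theta)=\log f(z_t;\theta)-\log f^-(\boldsymbol y_{t-1};\theta)$ and $L_T(\theta)=\sum_{t=1}^Tl_t(\theta)$. The ML estimator $\hat\theta_T$ is a measurable maximizer of $L_T$ over a compact set $\Theta$ of admissible values. True values carry the subscript $0$.

**Assumption 1.** *The true value $\theta_0$ is interior to $\Theta$, and its regime densities $f_1,\dots,f_M$ are distinct. No other point of $\Theta$ has the same collection of pairs $(\alpha_m,f_m)$.*

Assumption 2 of Virolainen (2021), which orders the weights to prevent relabelling, implies Assumption 1. Write $\dot l_t$ and $\ddot l_t$ for the gradient and Hessian, and let $\mathcal I(\theta)=E_\theta[\dot l_t(\theta)\dot l_t(\theta)']$. Theorem 2 of that paper gives asymptotic normality under three further conditions:

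- (i) $T^{-1/2}\sum_t\dot l_t(\theta_0)\to_dN(0,\mathcal I(\theta_0))$, where $\mathcal I(\theta_0)$ is finite and positive definite;
- (ii) $E\ddot l_t(\theta_0)=-\mathcal I(\theta_0)$;
- (iii) $E\sup_\theta|\ddot l_t(\theta)|<\infty$, the supremum being over a compact convex neighbourhood of $\theta_0$.

We call two Student's $t$ regimes $(m,j)$ a *resonant pair* if

$$\phi_m=\phi_j,\qquad A_m=A_j,\qquad(\nu_m-2)\Omega_m=(\nu_j-2)\Omega_j,\qquad\nu_j=\nu_m+2 .$$

**Theorem 1.** *Suppose that Assumption 1 holds. Then $\hat\theta_T$ is strongly consistent, and conditions (i)–(iii) hold, except possibly for positive definiteness. The dimension of the null space of $\mathcal I(\theta_0)$ equals the number of resonant pairs at $\theta_0$. If there are none, then*
$$T^{1/2}(\hat\theta_T-\theta_0)\to_dN(0,\mathcal I(\theta_0)^{-1}).$$
*Otherwise, $T^{1/2}|\hat\theta_T-\theta_0|\to\infty$ in probability.*

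No moment restriction beyond $\nu_m>2$ is needed. This matters in practice: the application in Virolainen (2021) has an estimate $\hat\nu_1=3.40$, at which fourth moments do not exist. Resonant pairs are compatible with the assumptions of that paper. An example with $d=p=1$ and two Student's $t$ regimes is $\phi_m=0$, $A_m=1/2$, $(\nu_1,\nu_2)=(4,6)$, $(\Omega_1,\Omega_2)=(2,1)$, and $\alpha_1=0.6$.

## 4 The Limiting Distribution at an Arbitrary Parameter Value

We first separate the scale of each Student's $t$ regime from its other parameters. For $m>M_1$, put
$$\lambda_m=(\nu_m-2)[\Omega_m]_{11},\qquad\bar\Omega_m=\Omega_m/[\Omega_m]_{11},\qquad\bar\Sigma_m=\Sigma_m/[\Omega_m]_{11}.$$
Let $\gamma_m$ collect $\phi_m$, $A_m$ and the free entries of $\bar\Omega_m$. It determines $\mu_m$ and $\bar\Sigma_m$. With $q_\gamma(z)=(z-\boldsymbol 1_{p+1}\otimes\mu)'\bar\Sigma^{-1}(z-\boldsymbol 1_{p+1}\otimes\mu)$, we have $f_m=g(\cdot;\gamma_m,\lambda_m,\nu_m/2)$, where

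$$g(z;\gamma,\lambda,v)=\frac{\Gamma(v+k/2)}{\Gamma(v)(\pi\lambda)^{k/2}\det(\bar\Sigma)^{1/2}}\Big(1+\frac{q_\gamma(z)}{\lambda}\Big)^{-v-k/2}. \tag{4.1}$$

Let $\xi$ collect $\vartheta_m$ for $m\le M_1$ and $(\gamma_m,\nu_m)$ for $m>M_1$. Put $s_m=1-\lambda_m/\lambda_{m,0}$. Then $(\xi,\alpha,s)$ is a smooth reparametrization of $\theta$.

Write $\beta_i(v)=v(v+1)\cdots(v+i-1)/i!$, with $\beta_0=1$, and $Q=1+q_\gamma/\lambda$. From (4.1),
$$\beta_i(v)\,g(\cdot;\gamma,\lambda,v+i)=\beta_i(v+k/2)\,Q^{-i}g(\cdot;\gamma,\lambda,v). \tag{4.2}$$
The binomial series for $(Q-s)^{-v-k/2}$ therefore gives
$$g(\cdot;\gamma,(1-s)\lambda,v)=(1-s)^v\sum_{i\ge0}\beta_i(v)s^i\,g(\cdot;\gamma,\lambda,v+i),\qquad|s|<1. \tag{4.3}$$
This is a form of the classical negative binomial expansion of Robbins and Pitman (1949). It shows that a change of scale in one regime can be imitated by regimes with $2,4,\dots$ more degrees of freedom.

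To record which regimes can do this, put $v_m=\nu_{m,0}/2$. Place two Student's $t$ regimes in the same *class* if they have the same $(\gamma_{m,0},\lambda_{m,0})$ and their values $v_m$ differ by an integer. Within a class $\mathcal K$, regime $m$ has the *position* $n_m=v_m-\min_{j\in\mathcal K}v_j$. These positions are distinct.

Write an opening bracket at each $n_m$ and a closing bracket at every other nonnegative integer, and match the brackets in the usual way. Let $\bar n_m$ be the position of the bracket that closes $n_m$, and put $\kappa_m=\bar n_m-n_m$. The intervals $[n_m,\bar n_m]$ are nested or disjoint.

The *parent* $m^*$ of $m$ is the regime whose interval is the smallest one strictly containing that of $m$. We put $\delta_m=n_m-n_{m^*}$. A regime without a parent is a *root*. Both $\kappa_m$ and $\delta_m$ are odd, because the intervening positions are filled by matched pairs. Define

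$$e_m=\frac1{\kappa_m}\ \text{ for a root},\qquad e_m=e_{m^*}\frac{\delta_m+\kappa_m}{\kappa_m}\ \text{ otherwise}. \tag{4.4}$$

When $\xi=\xi_0$, the coefficient that (4.3) assigns to position $n$ in $f(\cdot;\theta)-f(\cdot;\theta_0)$ is

$$F_{\mathcal K,n}=\sum_{j\in\mathcal K:\,n_j\le n}\alpha_j(1-s_j)^{v_j}\beta_{n-n_j}(v_j)s_j^{n-n_j}-\sum_{j\in\mathcal K:\,n_j=n}\alpha_{j,0}. \tag{4.5}$$

We use (4.5) as a definition for all $\xi$. For $m\in\mathcal K$, let $w_m=F_{\mathcal K,n_m}$ and $\bar w_m=F_{\mathcal K,\bar n_m}$. For $m\le M_1$, let $w_m=\alpha_m-\alpha_{m,0}$. Define the $d_\theta$-dimensional vectors

$$\psi(\theta)=\big(\xi-\xi_0,\ (w_m)_{m<M},\ (\bar w_m)_{m>M_1}\big),$$
$$h=\big(\partial f/\partial\xi,\ (f_m-f_M)_{m<M},\ (\bar f_m-f_M)_{m>M_1}\big).$$

Here $h$ is evaluated at $\theta_0$, and $\bar f_m=g(\cdot;\gamma_{m,0},\lambda_{m,0},v_m+\kappa_m)$. Finally, put $V=E(\sigma_t[h]\sigma_t[h]')$ and $b_{m,i}=\alpha_{m,0}\beta_i(v_m)$.

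**Theorem 2.** *Suppose that Assumption 1 holds. Then $V$ is finite and positive definite. Let*
$$Z=\big(Z^\xi,(Z_m)_{m<M},(\bar Z_m)_{m>M_1}\big)\sim N(0,V^{-1}),\qquad Z_M=-\sum_{m<M}Z_m-\sum_{m>M_1}\bar Z_m.$$
*The following statements hold, and the convergence in (a)–(c) is joint.*

*(a) $T^{1/2}\psi(\hat\theta_T)\to_dZ$. In particular, $T^{1/2}(\hat\xi_T-\xi_0)\to_dZ^\xi$.*

*(b) For $m>M_1$, $T^{e_m/2}\hat s_m\to_dS_m$. The variables $S_m$ are almost surely nonzero and form the unique real solution of*
$$b_{m,\kappa_m}S_m^{\kappa_m}=\begin{cases}\bar Z_m&\text{if $m$ is a root},\\-b_{m^*,\delta_m+\kappa_m}S_{m^*}^{\delta_m+\kappa_m}&\text{otherwise}.\end{cases}$$

*(c) For every $m$, $T^{e'_m/2}(\hat\alpha_m-\alpha_{m,0})\to_dY_m$, where*
$$(e'_m,Y_m)=\begin{cases}(1,\ Z_m)&\text{if }m\le M_1,\\(1,\ Z_m+\bar Z_m)&\text{if $m$ is a root and }\kappa_m=1,\\(e_{m^*}\delta_m,\ -b_{m^*,\delta_m}S_{m^*}^{\delta_m})&\text{if $m$ has a parent and }\min(\delta_m,\kappa_m)=1,\\(e_m,\ b_{m,1}S_m)&\text{otherwise}.\end{cases}$$

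*(d) $2\{L_T(\hat\theta_T)-L_T(\theta_0)\}\to_d\chi^2_{d_\theta}$. The likelihood ratio statistic for $r$ independent linear restrictions on $\xi$ that hold at $\theta_0$ converges in distribution to $\chi^2_r$.*

Thus the estimators of the intercepts, autoregression matrices and degrees of freedom are root-$T$ asymptotically normal even at resonant values. Only scales and weights are slowed down, as the table illustrates. The slowest possible rate is $T^{-1/(4M_2-2)}$. For a regime with a parent, $\delta_m+\kappa_m$ is even, so $S_m<0$: its scale is overestimated with probability tending to one.

| Degrees of freedom in a class | Brackets | Rates of $\hat\lambda_m$ | Rates of $\hat\alpha_m$ |
|---|---|---|---|
| $\nu,\nu+2$ | (()) | $T^{-1/6},T^{-1/3}$ | $T^{-1/6},T^{-1/6}$ |
| $\nu,\nu+2,\nu+4$ | ((())) | $T^{-1/10},T^{-2/15},T^{-4/15}$ | $T^{-1/10},T^{-1/10},T^{-2/15}$ |
| $\nu,\nu+2,\nu+6$ | (()()) | $T^{-1/10},T^{-1/5},T^{-2/5}$ | $T^{-1/10},T^{-1/10},T^{-3/10}$ |

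Under Assumption 1, part (d) justifies the tests of common autoregression matrices and intercepts in Virolainen (2021). Their null hypotheses contain resonant values.

## 5 Testing Whether a Regime Is Gaussian

For $m>M_1$, replace $\nu_m$ by $\eta_m=1/\nu_m$. Extend the admissible set to $\eta_m\in[0,1/2)$, where $\eta_m=0$ means that regime $m$ is Gaussian. Let $B=\{m>M_1:\eta_{m,0}=0\}$. In the definitions of Section 4, count the regimes in $B$ as Gaussian, but include their $\eta_m$ in $\xi$. Let $\mathcal C\subset\mathbb R^{d_\theta}$ be the cone on which the coordinates corresponding to $\eta_m$, $m\in B$, are nonnegative.

**Theorem 3.** *Let $\Theta$ be a compact subset of the extended admissible set. Suppose that Assumption 1 holds, with the interior taken relative to that set. Then $\hat\theta_T$ is strongly consistent and $V$ is positive definite. The convergences in Theorem 2(a)–(c) hold with $Z$ replaced by its projection onto $\mathcal C$ in the norm $|\cdot|_V$. If $B=\{m\}$, the limiting law of the likelihood ratio statistic for $\eta_m=0$ is the equal mixture of a point mass at zero and $\chi_1^2$.*

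The asymptotic 5% critical value is therefore $2.71$. It applies even if the other regimes have very heavy tails or form resonant pairs.

## 6 Uniform Inference Without Identification

The preceding limits are pointwise in $\theta_0$. The next theorem also covers values that approach resonance, as well as coinciding or nearly coinciding regimes. Define the score statistic

$$LM_T(\theta)=\Big(\sum_t\dot l_t(\theta)\Big)'\Big(\sum_t\dot l_t(\theta)\dot l_t(\theta)'\Big)^{+}\Big(\sum_t\dot l_t(\theta)\Big),$$

where $+$ denotes the Moore–Penrose inverse.

**Theorem 4.** *Let $\Theta$ be any compact set of values that are admissible in the sense of Section 2. Assumption 1 is not required.*

*(a) The likelihood ratio and the density estimate satisfy*
$$\lim_{K\to\infty}\limsup_{T\to\infty}\sup_{\theta\in\Theta}P_\theta\Big(L_T(\hat\theta_T)-L_T(\theta)+T^{1/2}\!\int|f(z;\hat\theta_T)-f(z;\theta)|\,dz>K\Big)=0.$$

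*(b) With $r(\theta)=\operatorname{rank}\mathcal I(\theta)$,*
$$\sup_{\theta\in\Theta}\sup_x\big|P_\theta(LM_T(\theta)\le x)-P(\chi^2_{r(\theta)}\le x)\big|\to0.$$

Let $c$ be the 95% quantile of $\chi^2_{d_\theta}$. By part (b), the set $\{\theta\in\Theta:LM_T(\theta)\le c\}$ has asymptotic coverage of at least 95%, uniformly over $\Theta$. Part (a) applies to a model with too many regimes, provided that $\Theta$ contains a representation of the true process with repeated regimes.

## 7 Conclusion

For an identified G-StMVAR model with a true value interior to a compact parameter space, resonant pairs are the only obstacle to the conventional asymptotic theory. We derived the limiting distribution with and without them and extended it to infinite degrees of freedom. For finite degrees of freedom, we also obtained uniform results that need no identification. Compactness and correct specification are maintained throughout, and the chi-squared limit of the likelihood ratio statistic is established only pointwise.

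## Appendix A Properties of Gaussian and Student's *t* Mixtures

We abbreviate $f(\cdot;\theta)$ to $f_\theta$ and $f_{\theta_0}$ to $f_0$.

**Lemma A.1.** *For every admissible $\theta_0$ and $r\ge1$, there are a complex ball $U$ centred at $\theta_0$ and a function $D\ge1$, with $\int D^rf_0<\infty$, that have the following properties. On the concentric ball $2U$ of twice the radius, $f(z;\theta)$ is jointly continuous and holomorphic in $\theta$, and $|f_\theta|\le Df_0$. For real $\theta\in U$ and derivatives of any order $j$,*
$$f_0/D\le f_\theta\le Df_0,\qquad|\partial_\theta^jf_\theta|\le C_jDf_0. \tag{A.1}$$
*The functions $f_\theta$, $\theta\in2U$, and their derivatives are balanced.*

*Proof.* For a Gaussian regime, $\log(\alpha_mf_m)$ is a quadratic polynomial in $z$ with coefficients holomorphic in $\theta$. For a Student's $t$ regime, it equals $c(\theta)-\tau(\theta)\log Q(z;\theta)$, where $c$ and $\tau$ are holomorphic and $|Q(z;\theta)/Q(z;\theta_0)-1|\le C|\theta-\theta_0|$ uniformly in $z$.

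Hence, on a complex ball that does not depend on $z$, $\log(\alpha_mf_m)$ differs from its value at $\theta_0$ by at most $C|\theta-\theta_0|W_m(z)$. Here $W_m=1+|z|^2$ in the Gaussian case and $W_m=1+\log(1+|z|^2)$ otherwise.

Let $2U$ have radius $\epsilon$. Put $\pi_m=\alpha_{m,0}f_{m,0}/f_0$ and $D=\sum_m\pi_me^{C\epsilon W_m}$. The upper bound is immediate, and the lower bound follows from Jensen's inequality. The same inequality gives
$$\int D^rf_0\le\sum_m\alpha_{m,0}\int e^{rC\epsilon W_m}f_{m,0},$$
which is finite for small $\epsilon$. Cauchy's estimates bound the derivatives.

Finally, take a bounded test function on $\mathbb R^{dp}$. Its integrals against the two marginals of $f_\theta$ are holomorphic in $\theta$ and agree for real $\theta$. They therefore agree on $2U$, as do their derivatives. ∎

We fix $r$ large enough for the finitely many moments used below, and write
$$\|G\|=\sup_z\frac{|G(z)|}{D(z)f_0(z)},\qquad D^-=\frac{(Df_0)^-}{f_0^-},\qquad D_t=D(z_t)+D^-(\boldsymbol y_{t-1}).$$
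By the conditional Jensen inequality, $E_{\theta_0}D_t^r<\infty$, and (A.1) holds for the marginals with $D^-$ in place of $D$.

**Lemma A.2.** *Let the data follow $P_\theta$, and let $G$ be balanced with $\int G^2/f_\theta<\infty$. Then $\sigma_t[G]$ is a martingale difference sequence, and $E\sigma_t[G]^2=E(a_t[G]^2-a_t^-[G]^2)$. If $\int G=0$ and $\sigma_t[G]=0$ almost surely, then $G=0$ almost everywhere.*

*Proof.* Put $H=G^-/f_\theta^-$. Since $G$ and $f_\theta$ are balanced,
$$E(a_t[G]\mid\boldsymbol y_{t-1})=H(\boldsymbol y_{t-1}),\qquad E(a_t[G]\mid\boldsymbol y_t)=H(\boldsymbol y_t).$$
The first identity and the Markov property prove the first two claims.

If $\sigma_t[G]=0$, the second identity says that $H(\boldsymbol y_t)$ is a conditional expectation of $H(\boldsymbol y_{t-1})$. These two variables have the same second moment, so they are equal. By ergodicity, $H$ is constant. Thus $G$ is a multiple of $f_\theta$, and $\int G=0$ gives $G=0$. ∎

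The next lemma contains the identifiability of finite Gaussian and $t$ mixtures, for which see Holzmann, Munk and Gneiting (2006).

**Lemma A.3.** *Let $\varphi_i$ be finitely many distinct Gaussian densities on $\mathbb R^k$, $k\ge2$. Let $Q_j$ be finitely many distinct polynomials of the form $1+(z-\mu)'\Lambda^{-1}(z-\mu)$, with $\Lambda$ positive definite. Suppose that*
$$\sum_iP_i\varphi_i+\sum_j\sum_\tau Q_j^{-\tau}(R_{j,\tau}+c_{j,\tau}\log Q_j)=0.$$
*Here $\tau$ runs over a finite set of positive numbers, the $c_{j,\tau}$ are real constants, and the $P_i$ and $R_{j,\tau}$ are real polynomials. If no nonzero $R_{j,\tau}$ is divisible by $Q_j$, then all $P_i$, $R_{j,\tau}$ and $c_{j,\tau}$ vanish.*

*Proof.* Suppose that some $j$ has a nonzero pair $(R_{j,\tau},c_{j,\tau})$, and take the largest such $\tau$. The polynomial $Q_j$ is irreducible over $\mathbb C$, because its homogenization has rank $k+1\ge3$. It divides no other $Q_i$, since all of them have minimum one. By the Nullstellensatz, it has a complex zero $x+\mathrm iu$ at which the other $Q_i$ do not vanish, and neither does $R_{j,\tau}$ unless it is the zero polynomial.

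Restrict the identity to the real line $x+tu$. Continue it analytically in $t$ along a path that avoids the zeros of all the $Q_i$ and approaches $t=\mathrm i$ along a segment. After multiplication by $Q_j^\tau$, every term tends to zero except $R_{j,\tau}+c_{j,\tau}\log Q_j$. That term is unbounded or has a nonzero limit, a contradiction.

Only the Gaussian terms remain. On a generic line, the nonzero $P_i$ remain nonzero polynomials, and the differences $\log\varphi_i-\log\varphi_{i'}$ are nonconstant polynomials. If some $P_i$ were nonzero, one term would dominate all the others at infinity, which is impossible. ∎

## Appendix B Technical Details Related to Section 4

Assumption 1 holds in this appendix. Let $\bar\kappa=\max_m\kappa_m$, with $\bar\kappa=1$ if $M_2=0$.

Give the roots a common formal parent $\varnothing$. Put $\ell_\varnothing(n)=1$ and $\ell_j(n)=e_j(n-n_j)$. By (4.4), the line $\ell_j$ is steeper than $\ell_{j^*}$ and crosses it at $\bar n_j$. It follows that $e_j\ge1/\bar\kappa$, that $e_j\kappa_j=1$ for roots, and that $e_j\kappa_j<1$ for the other regimes.

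Fix a class and a position $n$. Let $m$ be the innermost regime with $n_m<n\le\bar n_m$, or $m=\varnothing$ if there is none. We claim the following.

> (★) Among $\varnothing$ and the regimes $j$ of the class with $n_j<n$, the value $\ell_j(n)$ is smallest at $j=m$. The only other minimizer is $m^*$, and it is one exactly when $n=\bar n_m$.

Indeed, the regimes with $n_j<n\le\bar n_j$, together with $\varnothing$, form the chain of $m$ and its ancestors. Along this chain, $\ell_j(n)<\ell_{j^*}(n)$, except for equality when $j=m$ and $n=\bar n_m$. If instead $\bar n_j<n$, then $\ell_j(n)>\ell_{j^*}(n)$, and passing repeatedly to the parent leads to the chain. This proves (★).

Consider any sequences $\theta\to\theta_0$ and $\rho\downarrow0$ along which all $u_j=s_j/\rho^{e_j}$ are bounded. For $n_j<n$, the $j$th term of (4.5) is $\rho^{\ell_j(n)}\{b_{j,n-n_j}u_j^{n-n_j}+o(1)\}$. Applying (★) at $\bar n_m$ gives

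$$\bar w_m=\rho^{e_m\kappa_m}\{H_m(u)+o(1)\},\qquad H_m(u)=b_{m,\kappa_m}u_m^{\kappa_m}+b_{m^*,\delta_m+\kappa_m}u_{m^*}^{\delta_m+\kappa_m}, \tag{B.1}$$

where the second term of $H_m$ is absent for a root. Applying (★) at $n_m$ gives

$$w_m=\alpha_m(1-s_m)^{v_m}-\alpha_{m,0}+\begin{cases}o(\rho)&\text{for a root},\\\rho^{e_{m^*}\delta_m}\{b_{m^*,\delta_m}u_{m^*}^{\delta_m}+o(1)\}&\text{otherwise}.\end{cases} \tag{B.2}$$

**Lemma B.1.**

*(a) Near $\theta_0$, $|s_m|\le C|\psi|^{e_m}$ and $|\theta-\theta_0|\le C|\psi|^{1/\bar\kappa}$.*

*(b) The image under $\psi$ of any neighbourhood of $\theta_0$ contains a neighbourhood of zero.*

*(c) $\|f_\theta-f_0-\psi'h\|=o(|\psi|)$ as $\theta\to\theta_0$.*

*(d) If $\theta_T\to\theta_0$ and $T^{1/2}\psi(\theta_T)\to x$, then $\theta_T$ has the limits in Theorem 2(b)–(c), with $x$ in place of $Z$.*

*Proof of (a).* Put $\rho=\max_m|s_m|^{1/e_m}$. If $\rho\le C|\psi|$ fails, there is a sequence $\theta\to\theta_0$ along which $|\psi|/\rho\to0$ and $u$ converges to a vector with $\max_m|u_m|=1$. Since $e_m\kappa_m\le1$, (B.1) gives $H_m(u)=0$ for all $m$ at the limit. Solving from the roots downwards yields $u=0$, a contradiction. The second bound follows because $\alpha_m-\alpha_{m,0}=w_m+O(|s|)$.

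*Proof of (b).* Let $x$ be a small nonzero target with blocks $x^\xi,x_m,\bar x_m$, and put $\rho=|x|$ and $\xi=\xi_0+x^\xi$. At $s=0$ we have $w_m=\alpha_m-\alpha_{m,0}$. By the implicit function theorem, the equations $w_m=x_m$, $m<M$, therefore determine $\alpha$ as a smooth function of $(x,s)$ near zero.

Working from the roots downwards, choose constants $K_m$ such that $\pm H_m\ge2$ on the faces $u_m=\pm K_m$ of the box $\prod_j[-K_j,K_j]$. This is possible because $\kappa_m$ is odd. Set $s_j=\rho^{e_j}u_j$.

Since (B.1) holds along all sequences, its remainder is uniform on the box. Also $\rho^{-e_m\kappa_m}|\bar x_m|\le1$. For small $\rho$, the function $\bar w_m-\bar x_m$ thus has opposite signs on the two faces $u_m=\pm K_m$. A continuous map on a box with this sign property in every coordinate has a zero, by the Poincaré–Miranda theorem (Kulpa, 1997). The resulting $\theta$ satisfies $\psi(\theta)=x$ and tends to $\theta_0$ as $x\to0$.

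*Proof of (c).* By (A.1) and Taylor's formula, replacing $\xi_0$ by $\xi$ changes the density by $(\xi-\xi_0)'\partial f_0/\partial\xi$ plus a function of norm $O(|\xi-\xi_0||\theta-\theta_0|)$. This error is $o(|\psi|)$, so we may take $\xi=\xi_0$.

By (4.3), $f_\theta-f_0$ is then a combination of the Gaussian $f_m$, with coefficients $w_m$, and of the densities at the positions of the classes, with coefficients $F_{\mathcal K,n}$. These coefficients sum to zero, so we may subtract $f_M$ from every density. The Gaussian regimes and the matched positions then contribute exactly $\psi'h$.

For a Student's $t$ regime $j$, let $n$ be the first unmatched position after $n_j$. By (4.2) and $Q\ge1$, the total contribution of $j$ to the unmatched positions is at most $C|s_j|^{n-n_j}f_0$ in absolute value. No interval contains $n$, so (★) gives $\ell_j(n)>1$. By (a), $|s_j|^{n-n_j}=o(|\psi|)$, which proves (c). The same bound applied to the coefficients gives
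$$\sum_{m\le M}w_m+\sum_{m>M_1}\bar w_m=o(|\psi|). \tag{B.3}$$

*Proof of (d).* Take $\rho=T^{-1/2}$. By (a), $u$ is bounded. By (B.1), each limit point satisfies $H_m(u)=\bar x_m$ for roots and $H_m(u)=0$ otherwise. This system has a unique real solution, which gives the limits of the scales.

By (B.3), $w_M/\rho$ has the limit prescribed for $Z_M$. This settles the Gaussian weights. For the other regimes, solve (B.2) for $\alpha_m-\alpha_{m,0}$. Up to terms of smaller order, the result is
$$w_m+\rho^{e_m}b_{m,1}u_m-\rho^{e_{m^*}\delta_m}b_{m^*,\delta_m}u_{m^*}^{\delta_m},$$
where $w_m=O(\rho)$ and the last term is absent for a root.

For a root with $\kappa_m=1$, the first two terms have the same order, and $b_{m,1}u_m\to\bar x_m$. In all other cases, $e_m<1$ and the first term is negligible. For a regime with a parent, $e_{m^*}\delta_m-e_m$ has the sign of $\delta_m\kappa_m-\delta_m-\kappa_m$. This is negative if $\min(\delta_m,\kappa_m)=1$. Otherwise both odd numbers are at least three, and it is positive. The stated limits follow. ∎

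**Lemma B.2.** *The matrix $V$ is finite and positive definite.*

*Proof.* The entries of $h$ are balanced, integrate to zero, and have finite norm by (A.1) and (4.2). By Lemma A.2, it suffices to prove that they are linearly independent. Suppose that $x'h=0$, and let a dot denote differentiation in the direction $x^\xi$.

We first show that, for $m>M_1$,
$$\dot q_{\gamma_m}\in\operatorname{span}\{1,q_{\gamma_m}\}\quad\text{implies}\quad\dot\gamma_m=0. \tag{B.4}$$
Comparing the linear and quadratic terms around the mean gives $\dot\mu_m=0$ and $\dot{\bar\Sigma}_m=c\bar\Sigma_m$ for a constant $c$. By (2.1), $\dot A_m=0$, $\dot\phi_m=0$ and $\dot{\bar\Omega}_m=c\bar\Omega_m$. Since $[\bar\Omega_m]_{11}=1$, we have $c=0$, proving (B.4).

With $Q=1+q_{\gamma_m}/\lambda_m$ and $\tau=v_m+k/2$, we have
$$\dot f_m=f_m\Big\{\text{constant}-\tfrac12\dot\nu_m\log Q-\frac{\tau\dot q_{\gamma_m}}{\lambda_mQ}\Big\}.$$
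Thus $x'h=0$ is an identity of the form in Lemma A.3. Distinct regimes have distinct pairs $(Q,\tau)$. Each $R_{j,\tau}$ is therefore a constant, or a constant plus a nonzero multiple of a single $\dot q_{\gamma_m}$. By (B.4), it is divisible by $Q_j$ only if it is zero, so the lemma applies.

The vanishing of the logarithmic terms gives $\dot\nu_m=0$. The vanishing of the $R_{j,\tau}$ gives $\dot\gamma_m=0$, by (B.4). For a Gaussian regime, the lemma shows that $\dot f_m/f_m$ is constant. Hence $\dot\mu_m=0$ and $\dot\Sigma_m=0$, and so $\dot\vartheta_m=0$.

Thus $x^\xi=0$. What remains is a linear combination of the distinct densities $f_m$ and $\bar f_m$, and Lemma A.3 gives $x=0$. ∎

## Appendix C Proofs

We use the following case of the central limit theorem of McLeish (1974). If martingale differences $X_{T,t}$ have uniformly bounded fourth moments and $T^{-1}\sum_tX_{T,t}X_{T,t}'$ converges in probability to a constant matrix $W$, then $T^{-1/2}\sum_tX_{T,t}\to_dN(0,W)$.

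### C.1 Proofs of Theorems 1 and 2

**Consistency.** We include the short argument because it is needed again below. On $\Theta$, $|l_t(\theta)|\le C(1+|z_t|^2)$, which is integrable. Hence $T^{-1}L_T$ converges almost surely and uniformly to $El_t(\theta)$ (Ranga Rao, 1962).

By the Kullback–Leibler inequality, any maximizer $\theta$ of the limit has the same transition density as $\theta_0$. The stationary distribution is unique, so $f_\theta=f_0$. Lemma A.3 and Assumption 1 then give $\theta=\theta_0$. The same argument applies to maximization over any compact subset of $\Theta$ containing $\theta_0$.

**Quadratic expansion.** For $a>-1$, we have $|\log(1+a)-a+a^2/2|\le|a|^3/\min(1,1+a)$. Suppose that $f_\theta$ and $f_{\theta'}$ both lie between $f_0/D$ and $Df_0$, and put $F=f_\theta-f_{\theta'}$. With the denominators in (2.2) taken at $\theta'$, the inequality gives

$$\Big|L_T(\theta)-L_T(\theta')-\sum_t\sigma_t[F]+\frac12\sum_t\big(a_t[F]^2-a_t^-[F]^2\big)\Big|\le2\|F\|^3\sum_tD_t^8. \tag{C.1}$$

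Take $\theta'=\theta_0$. The following estimates are uniform over $|\theta-\theta_0|\le\epsilon_T$, for any $\epsilon_T\to0$. By Lemma B.1(c), Lemma A.2 and the ergodic theorem, the quadratic sum in (C.1) equals $T\psi'V\psi+o_p(1)T|\psi|^2$. The right side of (C.1) is $o_p(1)T|\psi|^2$.

For the linear sum, let $F^\circ$ be the Taylor polynomial of degree $2\bar\kappa$ of $\theta\mapsto f_\theta-f_0$ at $\theta_0$. By (A.1) and Lemma B.1(a), $\|F-F^\circ\|=o(|\psi|^2)$. Thus $\sum_t\sigma_t[F-F^\circ]=o_p(1)T|\psi|^2$.

The function $F^\circ-\psi'h$ lies in a fixed finite-dimensional space of balanced functions of finite norm. Its norm is $o(|\psi|)$, and so are its coordinates in a fixed basis. For each basis function $G$, Lemma A.2 gives $\sum_t\sigma_t[G]=O_p(T^{1/2})$. Hence $\sum_t\sigma_t[F^\circ-\psi'h]=o_p(1)T^{1/2}|\psi|$.

Put $Z_T=V^{-1}T^{-1/2}\sum_t\sigma_t[h]$, so that $Z_T\to_dZ$. We have proved that

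$$L_T(\theta)-L_T(\theta_0)=\tfrac12|Z_T|_V^2-\tfrac12|T^{1/2}\psi(\theta)-Z_T|_V^2+o_p(1)\big(1+T|\psi(\theta)|^2\big). \tag{C.2}$$

**Maximization.** Consider a consistent maximizer $\hat\theta$ over a set that coincides near $\theta_0$ with $\{\theta:\psi(\theta)\in\mathcal C\}$. Here $\mathcal C$ is a closed convex cone that restricts only the $\xi$ block. Let $\Pi$ be the projection onto $\mathcal C$ in the norm $|\cdot|_V$, and put $\hat x=T^{1/2}\psi(\hat\theta)$.

Comparison with $\theta_0$ in (C.2) gives $\hat x=O_p(1)$. By Lemma B.1(a)–(b), with probability tending to one there is a feasible point at distance $o_p(1)$ from $\theta_0$ at which $T^{1/2}\psi=\Pi Z_T$. The projection inequality and comparison with this point give
$$|\hat x-\Pi Z_T|_V^2\le|\hat x-Z_T|_V^2-|\Pi Z_T-Z_T|_V^2\le o_p(1).$$
Consequently,
$$T^{1/2}\psi(\hat\theta)=\Pi Z_T+o_p(1),\qquad2\{L_T(\hat\theta)-L_T(\theta_0)\}=|\Pi Z_T|_V^2+o_p(1). \tag{C.3}$$

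**Proof of Theorem 2.** Lemma B.2 gives the claim about $V$. Equation (C.3) with $\mathcal C=\mathbb R^{d_\theta}$ gives (a) and the first part of (d). Applying it also to the subspace defined by the restrictions, and subtracting, gives the second part.

For (b) and (c), apply the almost sure representation theorem to $(\hat\theta_T,T^{1/2}\psi(\hat\theta_T))\to_d(\theta_0,Z)$ and use Lemma B.1(d). Each $\bar Z_m$ has positive variance, so every $S_m$ is almost surely nonzero. ∎

**Proof of Theorem 1.** The score at $\theta_0$ is $\sigma_t[\partial f]$. By Lemmas A.1 and A.2, it is a stationary ergodic martingale difference sequence with finite fourth moments. This gives the central limit theorem in (i). Next,
$$\ddot l_t(\theta_0)=\sigma_t[\partial^2f]-a_t[\partial f]a_t[\partial f]'+a_t^-[\partial f]a_t^-[\partial f]', \tag{C.4}$$
so Lemma A.2 gives (ii). By (A.1), $|\ddot l_t(\theta)|\le CD_t^4$ near $\theta_0$, which gives (iii).

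Let $J$ be the Jacobian of $\psi$ at $\theta_0$. Lemma B.1(c) gives $\partial f=J'h$, and hence $\mathcal I(\theta_0)=J'VJ$. Use $(\xi,(w_m)_{m<M},s)$ as local coordinates, as in the proof of Lemma B.1(b).

By (4.5), $\bar w_m$ has a linear term only if position $\bar n_m-1$ carries an opening bracket, that is, only if $\kappa_m=1$. In that case the term is $b_{m,1}s_m$. The nullity of $J$, and so of $\mathcal I(\theta_0)$, is therefore the number of regimes with $\kappa_m>1$. These are exactly the first members of resonant pairs.

If there are none, $J$ is nonsingular, and Theorem 2(a) and the delta method give asymptotic normality. Otherwise some root has $\kappa_m\ge3$. Theorem 2(b) then gives $T^{1/2}|\hat s_m|\to\infty$ in probability, while $|\hat s_m|\le C|\hat\theta_T-\theta_0|$. ∎

### C.2 Proof of Theorem 3

Let $q=(z-\boldsymbol 1_{p+1}\otimes\mu_m)'\Sigma_m^{-1}(z-\boldsymbol 1_{p+1}\otimes\mu_m)$ and $\zeta=\eta_m/(1-2\eta_m)$. For $\eta_m\in[0,1/2)$,

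$$\log f_m=c(\eta_m)-\tfrac12\log\det\Sigma_m-\frac{1+k\eta_m}{2(1-2\eta_m)}\int_0^1\frac{q}{1+u\zeta q}\,du. \tag{C.5}$$

The function $c$ is smooth up to zero, by Stirling's series. The same formula holds for $f_m^-$ in dimension $dp$. Thus $l_t$ is continuous on $\Theta$ and bounded by $C(1+|z_t|^2)$, and the proof of consistency applies unchanged.

For $m\in B$, (C.5) has the following consequences near $\theta_0$.

1. Each derivative of $\log f_m$ with respect to $\theta$ is bounded by a polynomial in $|z|$.
2. The integral decreases in $\zeta$, so $f_m\le C(1+\epsilon q)^{-1/(2\epsilon)}$ when $\zeta\le\epsilon$.
3. The integral is at most $q$, so $f_m\ge f_{m,0}\exp\{-C|\theta-\theta_0|(1+|z|^2)\}$.
4. At $\eta_m=0$, the derivative $\partial\log f_m/\partial\eta_m$ equals $q^2/4$ plus a polynomial of degree two in $z$.

By 1 and 2, on a sufficiently small neighbourhood, the derivatives of $f_m$ up to any fixed order are bounded by a multiple of any prescribed negative power of $1+|z|$. They may therefore be integrated, and they are balanced. Lemma B.2 remains valid: the polynomial multiplying $f_m$ must vanish, and by 4 its quartic part first gives $\dot\eta_m=0$.

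Suppose that some regime has finite degrees of freedom at $\theta_0$. Then $f_0$ is bounded below by a multiple of a negative power of $1+|z|$. By the preceding bound and 3, (A.1) holds on a relative neighbourhood of $\theta_0$ for $j\le2\bar\kappa+1$, with $D$ multiplied by a constant. Lemma B.1 and the proof of (C.2) use only these real bounds. They therefore remain valid, with targets restricted to $\mathcal C$ in Lemma B.1(b).

Suppose instead that all regimes are Gaussian at $\theta_0$. Then $\psi=\theta-\theta_0$ up to ordering, and $z_t$ has all moments. By 1, the derivatives of $l_t$ up to order three have polynomial envelopes. Lemma A.2 and (C.4) give $E\ddot l_t(\theta_0)=-V$, and (C.2) follows directly from Taylor's formula.

In both cases, (C.3) and Lemma B.1(d) give the limits of the estimator. If $B=\{m\}$, then $\mathcal C$ is a half-space, and the null hypothesis corresponds to its boundary. By (C.3), the likelihood ratio statistic converges to $\max(X,0)^2$, where $X$ is the standardized $\eta_m$ coordinate of $Z$. ∎

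### C.3 Proof of Theorem 4

By compactness, it suffices to prove tightness in (a), and convergence in (b), under $P_T=P_{\theta_T}$ along an arbitrary subsequence with $\theta_T\to\theta_0\in\Theta$. Further subsequences may be taken. We need two lemmas.

**Lemma C.1.** *Let $\varphi(z;\omega)$ be continuous in $\omega$ on a compact metric space for almost every $z$. Suppose that $|\varphi|\le\Phi$ and $\int\Phi Df_0<\infty$. Then*
$$\sup_\omega\Big|T^{-1}\sum_t\varphi(z_t;\omega)-\int\varphi(\cdot;\omega)f_0\Big|\to0\quad\text{in }P_T\text{-probability}.$$

*Proof.* Eventually $f_{\theta_T}\le Df_0$. By dominated convergence, taking a finite net in $\omega$ and truncating reduce the claim to one bounded function $\varphi$. We may assume that $\int\varphi f_0=0$.

Split the sample into blocks of length $n$. By stationarity, and by Scheffé's lemma for the density of a block,
$$\limsup_TE_{\theta_T}\Big|T^{-1}\sum_{t\le T}\varphi(z_t)\Big|\le E_{\theta_0}\Big|n^{-1}\sum_{t\le n}\varphi(z_t)\Big|.$$
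The right side tends to zero as $n\to\infty$, by the ergodic theorem. ∎

Part (a) of the next lemma is a weak form of Cartan's division theorem (Gunning and Rossi, 1965, Chapter II).

**Lemma C.2.** *Let $U$ be a product of complex balls centred at a real point $\omega_0$. Let $F(\omega;z)$ be continuous on $\bar U\times\mathbb R^k$ and holomorphic in $\omega\in U$, with $|F|\le CDf_0$. For real $\omega$, suppose that $F(\omega;\cdot)$ is real, is balanced and integrates to zero. Let $\mathcal E$ be the space of bounded holomorphic functions on $U$ whose germs at $\omega_0$ lie in the ideal generated by the functions $F(\cdot;z)$.*

*There are points $z^1,\dots,z^n$ and a neighbourhood $U'$ of $\omega_0$ such that, with $N(\omega)=\max_i|F(\omega;z^i)|$, the following hold.*

*(a) $|X(\omega)|\le CN(\omega)\sup_U|X|$ for all $X\in\mathcal E$ and $\omega\in U'$. Moreover, $F^-(\cdot;\boldsymbol y)\in\mathcal E$ for almost every $\boldsymbol y$.*

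*(b) The functions $F(\omega;\cdot)/N(\omega)$, for real $\omega\in U'$ with $N(\omega)>0$, have a compact closure $\mathcal G$ under locally uniform convergence. On $\mathcal G$, $\|G\|\le C$ and $E_{\theta_0}\sigma_t[G]^2\ge c$ for some $c>0$.*

*Proof.* The ring of holomorphic germs is Noetherian, so finitely many $F(\cdot;z^i)$ generate the ideal, which we call $I$. By Krull's intersection theorem, $I=\bigcap_j(I+\mathfrak m^j)$, where $\mathfrak m$ is the maximal ideal. Membership in $I+\mathfrak m^j$ is a linear condition on finitely many Taylor coefficients. Hence $\mathcal E$ is a Banach space under the supremum norm. It is also closed under dominated integration, which proves the claim about $F^-$.

The space $\mathcal E$ is the union over $j$ of the closed, convex and symmetric sets
$$\{X\in\mathcal E:|X(\omega)|\le jN(\omega)\text{ for }\omega\in U,\ |\omega-\omega_0|<1/j\}.$$
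By Baire's theorem, one of them contains a ball around zero. This proves (a).

Apply (a) to $F(\cdot;z)$ and to $F(\cdot;z)-F(\cdot;z')$. It shows that the functions in (b) are bounded by $CDf_0$ and locally equicontinuous. The Arzelà–Ascoli theorem gives compactness.

By dominated convergence, every $G\in\mathcal G$ is balanced and integrates to zero, and $E_{\theta_0}\sigma_t[G]^2$ is continuous on $\mathcal G$. Each $G$ is continuous with $\max_i|G(z^i)|=1$. By Lemma A.2, the variance is positive on $\mathcal G$, and so it has a positive minimum. ∎

In the rest of the proof, the denominators in (2.2) are taken at $\theta_T$.

**Proof of (a).** Since $f_0$ has a finite moment of order greater than two, Hölder's inequality gives $\int(1+|z|^2)Df_0<\infty$ when $r$ is large. Lemma C.1 and the consistency argument of Section C.1 then show that $\hat\theta_T$ approaches the compact set $\{\theta\in\Theta:f_\theta=f_0\}$ in probability. By a finite covering, it suffices to bound the likelihood on a fixed neighbourhood of each point $\theta^\circ$ of this set.

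Apply Lemma A.1 at both $\theta^\circ$ and $\theta_0$. Let $D$ be the sum of the two envelopes, and let $U$ be the product of the two balls. Apply Lemma C.2 to $F(\omega;\cdot)=f_\theta-f_{\theta'}$, where $\omega=(\theta,\theta')$ and $\omega_0=(\theta^\circ,\theta_0)$.

The random function $X_T(\omega)=T^{-1/2}\sum_t\sigma_t[F(\omega;\cdot)]$ is holomorphic on $2U$ and belongs to $\mathcal E$ almost surely. Lemma A.2, applied to the real and imaginary parts, gives $E_{\theta_T}|X_T(\omega)|^2\le C$ on $2U$. The mean value inequality $\sup_U|X_T|^2\le C\int_{2U}|X_T|^2$ shows that $\sup_U|X_T|=O_p(1)$. Hence $|X_T|\le O_p(1)N$ uniformly on $U'$.

Now use (C.1) with $\theta'=\theta_T$, and write $N=N(\theta,\theta_T)$. Apply Lemma C.1 with the index consisting of $G\in\mathcal G$ and the parameter in the denominators. With probability tending to one, the quadratic sum in (C.1) is at least $cTN^2/2$, and the right side is at most $CTN^3$.

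Since $N(\omega_0)=0$, we can shrink the neighbourhood so that, uniformly on it and with probability tending to one,
$$L_T(\theta)-L_T(\theta_T)\le O_p(1)\,T^{1/2}N-cTN^2/8.$$
At $\hat\theta_T$, the left side is nonnegative. Therefore both it and $T^{1/2}N(\hat\theta_T,\theta_T)$ are $O_p(1)$. Finally, Lemma C.2(a) gives $\int|F|\le CN\int Df_0$.

**Proof of (b).** Apply Lemma C.2 to $F(\omega;\cdot)=u'\partial f_\theta/\partial\theta$, where $\omega=(\theta,u)$ and $\omega_0=(\theta_0,0)$. By homogeneity in $u$, for large $T$ every nonzero linear combination of the entries of $\dot l_t(\theta_T)$ is a multiple of $\sigma_t[G]$ for some $G\in\mathcal G$.

Pass to a subsequence on which $r(\theta_T)$ equals a constant $r_0$. Choose a $P_T$-orthonormal basis of the span of the scores, and write it as
$$X_{T,t}=\big(c_{T,i}\,\sigma_t[G_{T,i}]\big)_{i\le r_0},\qquad c_{T,i}>0,\quad G_{T,i}\in\mathcal G.$$
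Along a further subsequence, each $G_{T,i}$ converges in $\mathcal G$. By dominated convergence, the covariances of the $\sigma_t[G_{T,i}]$ converge. The limiting variances are at least $c$, so the $c_{T,i}$ have finite limits.

Thus the martingale differences $X_{T,t}$ have bounded fourth moments, and Lemma C.1 gives $T^{-1}\sum_tX_{T,t}X_{T,t}'\to I_{r_0}$ in probability. It follows that $T^{-1/2}\sum_tX_{T,t}\to_dN(0,I_{r_0})$.

The statistic $LM_T(\theta_T)$ is the squared length of the projection of the $T$-vector of ones onto the column space of the matrix with rows $\dot l_t(\theta_T)'$. Almost surely, this space is unchanged when the rows are replaced by $X_{T,t}'$. Hence $LM_T(\theta_T)\to_d\chi^2_{r_0}$. The convergence is uniform in $x$ by Pólya's theorem. ∎
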